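\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\trace}{\mathop{\mathrm{trace}}}
\newcommand{\spread}{\mathop{\mathrm{spread}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Collapse and recovery of robust adaptive Metropolis]{Collapse and recovery of the robust adaptive Metropolis algorithm in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust adaptive Metropolis (RAM) algorithm of Vihola [Stat.\ Comput.\ 22 (2012) 997--1008] learns the shape of a $d$-dimensional target by rank one updates with step sizes $\min\{1,dn^{-2/3}\}$. This paper asks what the adaptation does to a proposal that is already correctly tuned. In high dimensions, it destroys the tuning. For Student proposals, every log-concave or Student target and every initial value, the condition number of the proposal matrix exceeds $e^{c\sqrt d}$ from iteration $d^{3/2}$ to iteration $cd^{9/2}$, with probability tending to one. For Gaussian targets we find the limit of the spectrum on the time scale $d^{9/2}$. It is flat on an explicit fraction of the directions and exponentially small on the rest, and the fraction reaches one at an explicit time $t_*d^{9/2}$. Replacing the bound $1$ in the step sizes by $1/d$ reduces the learning time to order $d^3$, and no step sizes achieve a smaller order.
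\end{abstract}

\maketitle

\section{Introduction}

The random walk Metropolis (RWM) algorithm samples from a density $\pi$ on $\R^d$ by proposing moves $x\mapsto x+SU$, where $U$ is spherically symmetric and $S$ is a matrix. Its dependence on the dimension is well understood when $S$ is fixed. For regular targets and a good choice of $S$, the relaxation time is of order $d$. This is known from diffusion limits, both in and out of stationarity \cite{rgg,jlm}, and from bounds on the spectral gap \cite{alpw}.

A good $S$ is seldom known in advance, and adaptive algorithms learn it during the simulation. The adaptive Metropolis algorithm \cite{hst} uses the empirical covariance for this purpose. The robust adaptive Metropolis (RAM) algorithm \cite{vihola} instead stretches or shrinks the proposal along the latest increment, according to whether the acceptance probability was above or below a desired value $\alpha_*$. The size of the $n$th correction is governed by a step size $\eta_n$. A rank one update changes a typical eigenvalue by a relative amount of order $\eta_n/d$, which led Vihola to choose
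\begin{equation}\label{eq:standard}
\eta_n=\min\{1,d\,n^{-2/3}\}.
\end{equation}
We call these the \emph{standard step sizes}. They remain in use; see, for example, \cite{wjll}.

The existing theory of RAM keeps $d$ fixed and lets $n\to\infty$. Vihola proved a strong law of large numbers on the event that the adaptation is stable and, for suitable elliptically symmetric targets, convergence to a stable point which has the shape of the target. Laitinen and Vihola \cite{lv} treat a version with constrained eigenvalues. The experiments in \cite[Section 5]{vihola} show that the convergence slows down as $d$ grows, but we know of no published result on the rate at which it does.

The present paper starts from a simpler question. \emph{If RAM is started at its own stable point, does it stay near it?} In high dimensions it does not, and the way back is remarkably long. The reason is a mismatch between noise and drift. Measure the anisotropy of the proposal by a sum of about $d$ logarithmic eigenvalue ratios. The noise in one update adds an amount of order $\eta_n^2$ to this sum. The drift removes at most order $\eta_n/d$, however bad the current shape is. For the standard step sizes,
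\[
\sum_{i\ge2}\eta_i^2\asymp d^{3/2}\qquad\text{whereas}\qquad \frac1d\sum_{i\le n}\eta_i\le 3n^{1/3},
\]
so the drift cannot undo the early noise before $n$ is of order $d^{9/2}$.

We make this precise for a class of proposals containing the Student proposal of the experiments in \cite{vihola}. The collapse occurs for all log-concave and Student targets (Theorem \ref{th:collapse}). For Gaussian targets the exponent $9/2$ is sharp, and we compute the whole course of the recovery, including the constant in the recovery time (Theorem \ref{th:recovery}). The best possible step sizes learn the shape in order $d^3$ iterations (Theorems \ref{th:lower} and \ref{th:upper}). No stability assumption or eigenvalue constraint is imposed.

Several of the tools come from elsewhere. The spreading of the spectrum under isotropic multiplicative noise is familiar from products of independent random matrices \cite{newman}, and following a spectrum through its elementary symmetric polynomials is the viewpoint of finite free probability \cite{mss}. Our factors depend on a Markov chain which they themselves control, and we handle this by adapting the entropy method for hydrodynamic limits \cite{gpv,kl}. The need for small rank one updates is known in practice in the field of evolution strategies, where the default learning rate of \cite{ish} corresponds to $\eta_n$ of order $1/d$.

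Section \ref{sec:alg} recalls the algorithm. Sections \ref{sec:collapse} and \ref{sec:recovery} treat the collapse and the recovery, and Section \ref{sec:steps} considers other step sizes. Section \ref{sec:disc} discusses the limitations of the results. The technical proofs are in the appendices.

\section{Algorithm}\label{sec:alg}

Let $X_1=x_1$ with $\pi(x_1)>0$, let $R_1=S_1S_1^T$ be positive definite, and let $\eta_n\in(0,1]$. For $n\ge2$, the RAM algorithm draws an independent $U_n$ and sets $X_n=X_{n-1}+S_{n-1}U_n$ with probability
\[
\alpha_n:=\min\{1,\pi(X_{n-1}+S_{n-1}U_n)/\pi(X_{n-1})\},
\]
and $X_n=X_{n-1}$ otherwise. Then $S_n$ is taken to be the Cholesky factor of
\[
R_n:=S_{n-1}\Big(I+\eta_n\xi_n\frac{U_nU_n^T}{\|U_n\|^2}\Big)S_{n-1}^T,\qquad \xi_n:=\alpha_n-\alpha_*.
\]
The following assumption is in force throughout.

\begin{assumption}\label{a:proposal}
We have $\alpha_*\in(0,1/2)$ and $U_n=\rho_nZ_n$, where $Z_n\sim N(0,I)$ and $\rho_n$ is an independent copy of a symmetric real random variable $\rho$. The variable $\log|\rho|$ has a positive, continuously differentiable density $f$ with $\int|f'|<\infty$, and $|\rho|$ has a finite moment of some positive order. Neither $\alpha_*$ nor the law of $\rho$ depends on $d$.
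\end{assumption}

The Student proposal $q(z)\propto(1+\|z\|^2)^{-(d+p)/2}$ corresponds to $\rho^{-2}\sim\chi^2_p$, and the experiments in \cite{vihola} have $p=1$ and $\alpha_*=0.234$. A Gaussian proposal with an arbitrarily small fixed log-normal jitter of its scale is also covered. We shall often use the consequence
\begin{equation}\label{eq:scale}
|\E F(r\rho)-\E F(r'\rho)|\le C\|F\|_\infty|\log(r/r')|,\qquad r,r'>0.
\end{equation}

Limits are taken as $d\to\infty$, and $d$ is assumed large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $d$, $n$ or the state. We write $\E_n$ for the conditional expectation given the process up to time $n-1$. Sums over time start from $2$. The eigenvalues of a matrix are $\lambda_1\ge\dots\ge\lambda_d$, its operator norm is $\|\cdot\|$ and its trace norm is $\|\cdot\|_1$.

By the spherical symmetry of $Z_n$, we may replace $S_{n-1}$ by $R_{n-1}^{1/2}$ without changing the law of $(X_n,R_n)$. The proposed increment is then $\rho_nW_n$ with $W_n:=R_{n-1}^{1/2}Z_n$, and
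\begin{equation}\label{eq:update}
R_n=R_{n-1}^{1/2}(I+\eta_n\xi_nv_nv_n^T)R_{n-1}^{1/2},\qquad v_n:=Z_n/\|Z_n\|.
\end{equation}
The algorithm is also affine invariant \cite[Section 3]{vihola}.

Let $e_j(R)$ be the $j$th elementary symmetric polynomial of the eigenvalues of a positive definite $R$. Choose a $j$-element set $J\subset\{1,\dots,d\}$ with probability $\prod_{i\in J}\lambda_i/e_j(R)$, and let $p^{(j)}_i$ be the probability that $i\in J$. Let $A_j(R)$ be the matrix with the eigenvectors of $R$ and the eigenvalues $p_i^{(j)}$, and define
\[
L_j(R):=\log\frac{e_j(R)}{\binom dj},\qquad \mu_j(R):=\frac{\trace(RA_j(R))}{\trace R}.
\]
These quantities behave very simply under \eqref{eq:update}.

\begin{lemma}\label{lem:sym}
For every positive definite $R$, the following hold.
\begin{enumerate}[(i)]
\item We have $0\le A_j\le I$ and $\trace A_j=j$. For $\|v\|=1$ and $s>-1$,
\[
L_j\big(R^{1/2}(I+svv^T)R^{1/2}\big)=L_j(R)+\log(1+s\,v^TA_j(R)v).
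\]
\item The sequence $0=L_0,L_1,\dots,L_d$ is concave, and
\[
0\le\sum_{i\le j}\log\lambda_i-L_j\le\log\binom dj.
\]
\item We have $j/d\le\mu_j\le\mu_{j+1}\le1$ for $j<d$, and
\[
\frac{\sum_{i>j}\lambda_i}{\trace R}\le1-\mu_j=\frac{(j+1)e_{j+1}}{e_1e_j}=\Big(1-\frac jd\Big)e^{L_{j+1}-L_j-L_1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R$ diagonal. The polynomial $e_j$ is the sum of the principal minors of order $j$, and the update multiplies the minor indexed by $J$ by $1+s\sum_{i\in J}v_i^2$. This gives (i). The concavity in (ii) is Newton's inequality, and the bounds follow because $\lambda_1\cdots\lambda_j$ is the largest term of $e_j$. In the display of (iii), the inequality follows from (i), and the identity from $\sum_i\lambda_i(1-p_i^{(j)})e_j=(j+1)e_{j+1}$. The remaining claims follow from the display and concavity.
\end{proof}

\section{Collapse}\label{sec:collapse}

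In this section the target may be any log-concave or multivariate Student density. We only need the following property, which they share.

\begin{assumption}\label{a:convex}
The function $1/\pi:\R^d\to(0,\infty]$ is convex.
\end{assumption}

The drift of the shape is carried by the matrix $H_n:=\E_n[\alpha_n(Z_nZ_n^T-I)]$. The key observation is that its trace norm is bounded in every state, whereas the noise never vanishes.

\begin{proposition}\label{prop:onestep}
Under Assumption \ref{a:convex},
\[
\big|\E_n[\alpha_n(\|Z_n\|^2-d)\mid v_n]\big|\le C,\qquad \|H_n\|_1\le C,\qquad \E_n\xi_n^2\ge c,
\]
with constants depending only on $\alpha_*$ and the law of $\rho$.
\end{proposition}

\begin{proof}
Condition on the past and drop the index $n$. Let $\bar\alpha(z):=\E[\alpha\mid Z=z]$. By \eqref{eq:scale},
\[
|\bar\alpha(Z)-\bar\alpha(\sqrt d\,v)|\le C|\log(\|Z\|/\sqrt d)|,
\]
and the right side has $L^2$ norm $O(d^{-1/2})$. The variable $\|Z\|^2-d$ is independent of $v$, with mean zero and variance $2d$. The first bound follows by the Cauchy--Schwarz inequality, and it implies $|\trace H|\le C$.

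For fixed $\rho$ and $s\in(0,1)$, the set $K$ of those $Z$ for which $\alpha>s$ is convex. By the Brascamp--Lieb inequality \cite{bl}, a standard Gaussian vector conditioned on a convex set has covariance at most $I$. With $z_K:=\E[Z\mid Z\in K]$, we get
\[
\E[\mathbf 1_K(Z)(ZZ^T-I)]\le\P(Z\in K)\,z_Kz_K^T.
\]
The right side has trace at most one, by the Cauchy--Schwarz inequality. Integrating over $s$ and $\rho$ gives $H\le H_+$ for some $H_+\ge0$ with $\trace H_+\le1$. Hence $\|H\|_1\le\trace H_++\trace(H_+-H)\le C$.

Finally, fix $Z$ and the sign of $\rho$. Then $1/\alpha-1$ is a non-negative convex function of $|\rho|$ which vanishes at zero, so it at least doubles when $|\rho|$ doubles. For a small $\epsilon=\epsilon(\alpha_*)$, the values of $|\rho|$ with $|\alpha-\alpha_*|\le\epsilon$ therefore lie in an interval $[r,2r]$. Since $\sup_r\P(r\le|\rho|\le2r)<1$, the last bound follows.
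\end{proof}

We can now separate the noise from the drift.

\begin{proposition}\label{prop:expansion}
Suppose Assumption \ref{a:convex} holds. Let $u=j/d$ and
\[
\Delta_{j,n}:=\trace\big(H_n(A_j(R_{n-1})-uI)\big).
\]
Then $|\Delta_{j,n}|\le C$ and
\[
L_j(R_n)=L_j(R_1)+\sum_{i\le n}\log(1+u\eta_i\xi_i)+\frac1d\sum_{i\le n}\eta_i\Delta_{j,i}+\mathcal E_{j,n},
\]
where, with all sums taken up to $N$,
\[
\E\max_{n\le N}|\mathcal E_{j,n}|\le C\frac{\sqrt j}{d}\Big(\frac1d\sum\eta_i+u\sum\eta_i^2+\big(\textstyle\sum\eta_i^2\big)^{1/2}\Big).
\]
\end{proposition}

\begin{proof}
The bound on $\Delta_{j,n}$ follows from $\|H_n\|_1\le C$. Let $D_n:=v_n^TA_j(R_{n-1})v_n-u$. As $v_n$ is uniform on the sphere, $\E_nD_n=0$ and $\E_nD_n^2\le2j/d^2$. By Lemma \ref{lem:sym}(i),
\begin{equation}\label{eq:increment}
L_j(R_n)-L_j(R_{n-1})=\log(1+u\eta_n\xi_n)+\eta_n\xi_nD_n+O\big(\eta_n^2|D_n|(u+|D_n|)\big).
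\end{equation}
We have $\Delta_{j,n}=\E_n[\alpha_n\|Z_n\|^2D_n]$, so the first bound of Proposition \ref{prop:onestep} gives
\begin{equation}\label{eq:drift}
\big|d\,\E_n[\xi_nD_n]-\Delta_{j,n}\big|\le C\,\E_n|D_n|\le C\sqrt j/d.
\end{equation}
Sum \eqref{eq:increment}, and apply Doob's inequality to $\sum_i\eta_i(\xi_iD_i-\E_i[\xi_iD_i])$.
\end{proof}

In the next theorem $\Sigma$ is any deterministic positive definite matrix, for instance the covariance of $\pi$ or a stable point of the algorithm. The target, $\Sigma$, $x_1$ and $R_1$ may depend on $d$ arbitrarily.

\begin{theorem}\label{th:collapse}
Suppose Assumption \ref{a:convex} holds and the step sizes are standard. For every $\delta\in(0,1]$ there is a $c>0$, depending only on $\delta$, $\alpha_*$ and the law of $\rho$, such that with probability tending to one
\[
\frac{\lambda_1(\Sigma^{-1}R_n)}{\lambda_d(\Sigma^{-1}R_n)}\ge e^{c\sqrt d}\qquad\text{for all }\ \delta d^{3/2}\le n\le c\,d^{9/2}.
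\]
More generally, if $k\le d$ and $k/(\sqrt d\log d)\to\infty$, then with probability tending to one
\[
\frac{\lambda_1(\Sigma^{-1}R_n)}{\lambda_k(\Sigma^{-1}R_n)}\ge e^{ck/\sqrt d}\qquad\text{for all }\ \delta d^{3/2}\le n\le c\,k^6d^{-3/2}.
\]
\end{theorem}

\begin{proof}
By affine invariance we may take $\Sigma=I$. Let $j=\lfloor k/2\rfloor$, $u=j/d$ and $\Psi:=2L_j-L_{2j}$. By Lemma \ref{lem:sym}(ii),
\begin{equation}\label{eq:psi}
0\le\Psi\le j\log(\lambda_1/\lambda_k)+2j\log d.
\end{equation}
For $s\in[-1/4,1/2]$ we have
\begin{equation}\label{eq:heat}
2\log(1+s)-\log(1+2s)\ge s^2/4.
\end{equation}
The standard step sizes satisfy $\sum_{i\le n}\eta_i\le3dn^{1/3}$ and $\sum_i\eta_i^2\le4d^{3/2}$. Proposition \ref{prop:expansion} thus yields, uniformly in $n\le k^6d^{-3/2}$,
\[
\Psi(R_n)\ge\frac{u^2}4\sum_{i\le n}\eta_i^2\xi_i^2-Cn^{1/3}-o_P(k^2/\sqrt d).
\]
Up to time $\delta d^{3/2}$ we have $\eta_i=1$ and $\E_i\xi_i^2\ge c$. By Chebyshev's inequality for martingales, with probability tending to one the first term is at least $c\delta k^2/\sqrt d$ for all $n\ge\delta d^{3/2}$. The second term is at most half of this as long as $n$ is below a small multiple of $k^6d^{-3/2}$. The claim follows from \eqref{eq:psi}, since $\log d=o(k/\sqrt d)$.
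\end{proof}

Taking $k=\lceil\epsilon d\rceil$ shows that the collapse affects all but an arbitrarily small fraction of the directions, for a time of order $d^{9/2}$.

\begin{remark}\label{rem:any}
A weaker conclusion holds for every target and every spherically symmetric proposal, including the Gaussian. By Lemma \ref{lem:sym}(i), the increment of $L_j$ differs from $\log(1+u\eta_n\xi_n)$ by at most $2\eta_n|D_n|$. For $k=d$, the proof above then works with $Cn^{1/3}$ replaced by $O_P(\sqrt d\,N^{1/3})$, uniformly in $n\le N$. Let $N=o(d^3)$, and consider the observable event that the average of $\xi_n^2$ over $n\le d^{3/2}$ exceeds a fixed positive number. On this event, outside a set of vanishing probability, the condition number exceeds $e^{c\sqrt d}$ for all $d^{3/2}\le n\le N$.
\end{remark}

\section{Recovery}\label{sec:recovery}

We now turn to Gaussian targets. By affine invariance, it is enough to consider the standard one.

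\begin{assumption}\label{a:gauss}
The target is $N(0,I)$. For a constant $M\ge5$, we have $\|x_1\|^2\le Md$, and the eigenvalues of $R_1$ lie in $[d^{-M},d^M]$.
\end{assumption}

Let $\phi(y,s):=\min\{1,e^{-sy-s^2/2}\}$, and let $Y\sim N(0,1)$ be independent of $\rho$. In stationarity, an increment $\rho w$ with $\|w\|=r$ is accepted with mean probability
\[
g(r):=\E\phi(Y,\rho r)=\P(|Y|>|\rho|r/2).
\]
The function $g$ decreases from one to zero and has a negative derivative. Define $r_*$, $\beta$ and a centred random variable $\xi_*$ by
\[
g(r_*)=\alpha_*,\qquad\beta:=-r_*g'(r_*),\qquad\xi_*:=\phi(Y,\rho r_*)-\alpha_*.
\]
The stable point of the algorithm is $\sigma^2I$ with $\E g(\sigma\|Z_n\|)=\alpha_*$. Its trace norm distance from $R_*:=r_*^2I/d$ tends to zero.

The effect of the early noise is described by the functions
\[
G(u):=\int_0^\infty\E\log\big(1+u\min\{1,s^{-2/3}\}\,\xi_*\big)\,\ud s,\qquad\Theta(u):=G(u)-uG'(u)
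\]
on $[0,1]$. The integral converges because $\E\xi_*=0$. We have $\Theta(0)=0$ and $\Theta'(u)=-uG''(u)>0$ for $u>0$. Set
\[
t_*:=\Big(\frac{\Theta(1)}{3\beta}\Big)^3,\qquad
u_t:=\begin{cases}\Theta^{-1}(3\beta t^{1/3}),&0<t<t_*,\\1,&t\ge t_*.\end{cases}
\]
The number $u_t$ is the fraction of the directions in use at iteration $td^{9/2}$.

\begin{theorem}\label{th:recovery}
Suppose Assumption \ref{a:gauss} holds and the step sizes are standard. Fix $t>0$.
\begin{enumerate}[(i)]
\item If $t<t_*$ and $u_t<u<1$, there is a $c>0$ such that with probability tending to one
\[
\sum_{i>ud}\lambda_i(R_n)\le e^{-c\sqrt d}\trace R_n\qquad\text{for all }\ d^2\le n\le td^{9/2}.
\]
\item Let $\tau$ be uniform on $(0,t)$ and independent of the process, and let $n=\lceil\tau d^{9/2}\rceil$. Then
\[
\sum_{i=1}^d\Big|\lambda_i(R_n)-\frac{r_*^2}{u_\tau d}\mathbf 1_{\{i\le u_\tau d\}}\Big|\to0\qquad\text{in probability.}
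\]
In particular, $\|R_n-R_*\|_1/\|R_*\|_1\to2(1-u_\tau)$, and the limit vanishes exactly when $\tau\ge t_*$.
\end{enumerate}
\end{theorem}

The proof requires the exact sizes of the noise and the drift in Proposition \ref{prop:expansion}. The chain is practically frozen in the collapsed directions, so it does not mix, but it equilibrates in the directions which affect the acceptance probability. To state this, fix a horizon $N$, write $\Gamma:=\sum_{n\le N}\eta_n$, and let $\nu$ be an independent random index with
\[
\P(\nu=n)=\eta_n/\Gamma,\qquad2\le n\le N.
\]
We consider an early and a late regime.
\begin{itemize}
\item[(E)] The step sizes are standard and $N=\lfloor sd^{3/2}\rfloor$ for a fixed $s>0$.
\item[(L)] The step sizes are non-increasing, $N\le d^M$, $\Gamma\ge d^2$, and the terms with $\eta_n>1/d$ contribute $o(\Gamma)$ to $\Gamma$.
\end{itemize}

\begin{proposition}\label{prop:averaging}
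Suppose Assumption \ref{a:gauss} holds.
\begin{enumerate}[(i)]
\item In regime {\upshape(E)}, for every integer $l\ge1$,
\[
\E\max_{n\le N}\Big|\sum_{i\le n}\eta_i(\xi_i^l-\E\xi_*^l)\Big|=o(\Gamma).
\]
\item In regime {\upshape(L)}, $\trace R_{\nu-1}\to r_*^2$ in probability, and for any $j=j_d$,
\[
\E\max_{n\le N}\Big|\sum_{i\le n}\eta_i\Big(\Delta_{j,i}+\beta\big(\mu_j(R_{i-1})-j/d\big)\Big)\Big|=o(\Gamma).
\]
\end{enumerate}
\end{proposition}

This is proved in Appendix \ref{app:averaging}. We also need the following deterministic fact, proved in Appendix \ref{app:sym}.

\begin{lemma}\label{lem:flat}
Consider a sequence of positive definite matrices $R$ of dimensions $d\to\infty$. Let $u\in(0,1]$ and $j/d\to v\in(0,1)$, and suppose that $\sum_{i>u'd}\lambda_i=o(\trace R)$ for every $u'>u$. Then $\liminf\mu_j\ge\min\{1,v/u\}$. If $v<u$ and $\mu_j\to v/u$, then
\[
\sum_{i=1}^d\Big|\frac{\lambda_i}{\trace R}-\frac1{ud}\mathbf 1_{\{i\le ud\}}\Big|\to0.
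\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:recovery}]
Let $N=\lceil td^{9/2}\rceil$ and $\theta:=3\beta t^{1/3}$. Then $\beta d^{-5/2}\Gamma\to\theta$. The step sizes exceeding $1/d$ sum to $O(d^2)$, so we are in regime (L).

Consider the noise first. The terms with $i>sd^{3/2}$ contribute at most $Cs^{-1/3}d^{3/2}$ to $\sum\eta_i^2$. Apply Proposition \ref{prop:averaging}(i) and summation by parts to the earlier terms, and then let $s\to\infty$. For each $l\ge2$, this gives
\[
d^{-3/2}\sum_{i\le n}\eta_i^l\xi_i^l=\E\xi_*^l\int_0^\infty\min\{1,s^{-2/3}\}^l\,\ud s+o_P(1)
\]
uniformly in $n\ge d^2$. The left side is bounded in absolute value by $4(1-\alpha_*)^l$, so we may sum the power series of $\log(1+u\eta_i\xi_i)-u\log(1+\eta_i\xi_i)$, which has no linear term.

For a fixed $u\in(0,1]$, let $j=\lfloor ud\rfloor$ and
\[
I_n(u):=\beta d^{-5/2}\sum_{i\le n}\eta_i\mu_j(R_{i-1}).
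\]
By Lemma \ref{lem:sym}(iii), $I_n(u)$ is non-decreasing in $u$ and at most $\theta+o(1)$. Propositions \ref{prop:expansion} and \ref{prop:averaging}(ii) now give, uniformly in $d^2\le n\le N$,
\begin{equation}\label{eq:balance}
\frac{L_j(R_n)-\frac jdL_d(R_n)}{d^{3/2}}=G(u)-I_n(u)+u\big(I_n(1)-G(1)\big)+o_P(1).
\end{equation}
Both claims will follow from \eqref{eq:balance} and the concavity of $j\mapsto L_j$. The terms linear in $j$ or $u$ cancel in each use.

For (i), let $0<u'<u$ and $j'=\lfloor u'd\rfloor$. At every time $d^2\le n\le N$,
\begin{align*}
L_{j+1}-L_j-L_1&\le\frac{L_j-L_{j'}}{j-j'}-\frac{L_{j'}}{j'}\\
&\le\sqrt d\,\Big(\frac{G(u)-G(u')}{u-u'}-\frac{G(u')-\theta}{u'}+o_P(1)\Big).
\end{align*}
As $u'\uparrow u$, the deterministic part of the bracket tends to $(\theta-\Theta(u))/u<0$. Fix $u'$ close to $u$ and apply Lemma \ref{lem:sym}(iii).

For (ii), we may replace the law of $\tau$ by an equivalent one, so let $3\beta\tau^{1/3}$ be uniform on $(0,\theta)$. The total variation distance between the laws of $n$ and $\nu-1$ then tends to zero. Fix $0<v<u_t$ and put $j=\lfloor vd\rfloor$ and $j'=\lfloor u_td\rfloor$. The inequality $L_j/j\ge L_{j'}/j'$ at time $N$ and \eqref{eq:balance} give
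\[
I_N(v)\le G(v)+v\,\frac{\theta-G(u_t)}{u_t}+o_P(1).
\]
On the other hand, since $\Theta'(u)/u=-G''(u)$, and $\theta=\Theta(u_t)$ unless $u_t=1$,
\begin{align*}
\theta\,\E\min\{1,v/u_\tau\}&=\Theta(v)+v\big(G'(v)-G'(u_t)\big)+v\,\frac{\theta-\Theta(u_t)}{u_t}\\
&=G(v)+v\,\frac{\theta-G(u_t)}{u_t}.
\end{align*}
As $I_N(v)$ is bounded and $\E I_N(v)=\theta\,\E\mu_j(R_n)+o(1)$, we obtain
\begin{equation}\label{eq:match}
\limsup\E\mu_j(R_n)\le\E\min\{1,v/u_\tau\}.
\end{equation}

By (i), applied conditionally on $\tau$, the hypothesis of Lemma \ref{lem:flat} holds in probability for $R_n$ with $u=u_\tau$. Passing to almost surely convergent subsequences, we get $\mu_j(R_n)\ge\min\{1,v/u_\tau\}-o_P(1)$. Together with \eqref{eq:match}, this shows that $\mu_j(R_n)\to\min\{1,v/u_\tau\}$ in probability. The second part of Lemma \ref{lem:flat} and the convergence $\trace R_n\to r_*^2$ prove (ii) on the event $\{u_\tau>v\}$. Finally, let $v\downarrow0$.
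\end{proof}

\section{Step sizes}\label{sec:steps}

The gain $\eta_n/d$ and the loss $\eta_n^2$ balance at step sizes of order $1/d$. This limits the speed of learning for any choice of step sizes. With $j=\lfloor d/4\rfloor$, define
\[
\spread(R):=\frac1j\sum_{i=1}^j\log\frac{\lambda_i(\Sigma^{-1}R)}{\lambda_{i+j}(\Sigma^{-1}R)},
\]
where $\Sigma$ is again any deterministic positive definite matrix.

\begin{theorem}\label{th:lower}
Suppose Assumption \ref{a:convex} holds. Let the step sizes $\eta_n\in[0,1]$ be arbitrary, and allow them to depend on the process up to time $n-1$. For every $N$, with probability at least $1-e^{-d}$,
\[
\min_{n\le N}\spread(R_n)\ge\spread(R_1)-C(1+N/d^3).
\]
\end{theorem}

\begin{proof}
Take $\Sigma=I$ and $\Psi=2L_j-L_{2j}$, and let $\psi_n:=\Psi(R_n)-\Psi(R_{n-1})$. By \eqref{eq:increment}, \eqref{eq:drift}, \eqref{eq:heat} and Proposition \ref{prop:onestep},
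\[
|\psi_n|\le C\eta_n,\qquad\E_n\psi_n\ge c\eta_n^2-C\eta_n/d.
\]
For a small constant $\gamma>0$, it follows that
\[
\E_ne^{-\gamma\psi_n}\le1-c\gamma\eta_n^2/2+C\gamma\eta_n/d\le1+C/d^2.
\]
The maximal inequality for non-negative supermartingales gives
\[
\P\big(\min\nolimits_{n\le N}\Psi(R_n)\le\Psi(R_1)-s\big)\le\exp(CN/d^2-\gamma s).
\]
Choose $s=(d+CN/d^2)/\gamma$, and note that $|\Psi-j\spread|\le2d\log2$ by Lemma \ref{lem:sym}(ii).
\end{proof}

For example, let $\pi=N(0,I)$ and $\Sigma=I$, and let $j$ eigenvalues of $R_1$ equal $\kappa>1$ and the others equal one. Then $\spread(R_1)=\log\kappa$, whereas the spread is bounded on the set $\|R-R_*\|_1\le\|R_*\|_1/10$. If $\kappa$ exceeds a constant, it therefore takes at least $cd^3\log\kappa$ iterations to reach this set. The next theorem shows that this order can be attained.

\begin{theorem}\label{th:upper}
Suppose Assumption \ref{a:gauss} holds, and let $\kappa$ be the condition number of $R_1$. If the step sizes are non-increasing, $N\le d^M$ and
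\[
d^2(1+\log\kappa)+d\sum_{n\le N}\eta_n^2=o(\Gamma),
\]
then $\|R_{\nu-1}-R_*\|_1\to0$ in probability. This applies in particular when
\begin{enumerate}[(i)]
\item $\eta_n=\min\{1/d,\,dn^{-2/3}\}$, $\kappa$ is bounded and $N/d^3\to\infty$, or
\item $\eta_n\equiv\big(d(1+\log\kappa)/N\big)^{1/2}$ and $N/\big(d^3(1+\log\kappa)\big)\to\infty$.
\end{enumerate}
In these two cases, $\nu$ may also be taken uniform on $\{2,\dots,N\}$.
\end{theorem}

\begin{proof}
The conditions imply (L). Let $j=\lfloor d/2\rfloor$ and $u=j/d$. The quantity $L_j-uL_d$ is non-negative, and at most $d\log\kappa$ initially. Propositions \ref{prop:expansion} and \ref{prop:averaging}(ii) give
\[
\frac{\beta\Gamma}d\,\E[\mu_j(R_{\nu-1})-u]\le d\log\kappa+C\sum_{n\le N}\eta_n^2+o(\Gamma/d)=o(\Gamma/d).
\]
Since $\mu_j\ge u$, we have $\mu_j(R_{\nu-1})\to1/2$ in probability. The hypothesis of Lemma \ref{lem:flat} is empty when the fraction there equals one, so that lemma and $\trace R_{\nu-1}\to r_*^2$ give the convergence.

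In case (i), $\sum\eta_n^2\le4d$ and $\Gamma\sim3dN^{1/3}$. Case (ii) is immediate. In both cases $\P(\nu=n)\ge c/N$ for all $2\le n\le N$, which gives the last claim.
\end{proof}

\section{Discussion}\label{sec:disc}

With the standard step sizes and a high-dimensional Gaussian target, the learning time of RAM is set by its own early noise. The first iterations, of order $d^{3/2}$ in number, outweigh any polynomial mismatch in the initial matrix, and the recovery time $t_*d^{9/2}$ is the same for a perfect initial proposal as for a poor one. The factor $d$ and the exponent $2/3$ in \eqref{eq:standard} are in fact well chosen, since $dn^{-2/3}$ reaches $1/d$ exactly at $n=d^3$. Only the upper bound needs to be changed.

The results have three limitations. First, they are asymptotic. The constant in $e^{c\sqrt d}$ may be small, and we do not claim that the effect is visible in the dimensions $d\le32$ tested in \cite{vihola}. Second, the recovery is proved in the trace norm and at a randomly chosen iteration. This leaves room for $o(d)$ exceptional eigenvalues and a vanishing fraction of exceptional times. Third, an exactly Gaussian proposal is covered only by Remark \ref{rem:any}. We expect Theorem \ref{th:recovery} to hold with $|\rho|\equiv1$, but our proofs use the randomness of the scale.

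\appendix

\section{Symmetric polynomials}\label{app:sym}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Normalise $\trace R=d$, and let $s:=e_{j+1}/e_j=d(1-\mu_j)/(j+1)$. Write $e'_j$ for the polynomials with $\lambda_i$ omitted. The odds $p_i^{(j)}/(1-p_i^{(j)})=\lambda_ie'_{j-1}/e'_j$ increase in $j$ by Newton's inequality. Hence
\[
s\,p_i^{(j)}\le s\,p_i^{(j+1)}=\lambda_i(1-p_i^{(j)}),\qquad\text{and so}\qquad j\le\sum_i\frac{\lambda_i}{s+\lambda_i}.
\]
Consider a subsequence along which $\mu_j\to\mu<1$, so that $s\to\sigma:=(1-\mu)/v>0$. By the hypothesis, the indices $i>ud$ contribute $o(d)$ to the last sum. Jensen's inequality gives
\[
v-o(1)\le\frac1d\sum_{i\le ud}\frac{\lambda_i}{\sigma+\lambda_i}\le\frac1{\sigma+1/u},
\]
which means that $\mu\ge v/u$.

If $\mu=v/u<1$, the two bounds agree in the limit. The average over $i\le ud$ of the gap between $\lambda/(\sigma+\lambda)$ and its tangent at $1/u$ then tends to zero. This gap is at least $c_\epsilon|\lambda-1/u|$ when $|\lambda-1/u|\ge\epsilon$, so $\sum_{i\le ud}|\lambda_i-1/u|=o(d)$. As the trace is $d$, the other eigenvalues sum to $o(d)$.
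\end{proof}

The next lemma rests on the negative correlation, or Rayleigh, property of $e_j$. This property is well known, but we include its short proof.

\begin{lemma}\label{lem:cont}
If $(1-\epsilon)R_0\le R\le(1+\epsilon)R_0$ with $\epsilon\le1/2$, and $S=R^{1/2}$, then $\|S^{-1}A_j(R_0)S-A_j(R)\|\le C\epsilon$.
\end{lemma}

\begin{proof}
The matrix $B(R):=R^{-1}A_j(R)$ satisfies $e_j(R+zz^T)=e_j(R)(1+z^TB(R)z)$. We first show that $B$ reverses the order of matrices. Take $R$ diagonal, $z=Sv$ and $z'=Sv'$. Expanding the principal minors gives
\[
\frac{e_j(R+zz^T+z'z'^T)}{e_j(R)}=1+v^TA_jv+v'^TA_jv'+\sum_{i<l}p_{il}(v_iv'_l-v_lv'_i)^2,
\]
where $p_{il}$ is the probability that $\{i,l\}\subset J$. Newton's inequality $e_{j-2}e_j\le e_{j-1}^2$ for the other $d-2$ eigenvalues shows that $p_{il}\le p^{(j)}_ip^{(j)}_l$. By Lagrange's identity, the right side is therefore at most $(1+v^TA_jv)(1+v'^TA_jv')$. This says that $B(R+z'z'^T)\le B(R)$, and the order reversal follows.

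Since $B$ is homogeneous of degree $-1$, we get $(1-\epsilon)B(R)\le B(R_0)\le(1+\epsilon)B(R)$, and so $\|SB(R_0)S-A_j(R)\|\le\epsilon$. Finally,
\[
S^{-1}A_j(R_0)S=(S^{-1}R_0S^{-1})(SB(R_0)S),
\]
and the first factor is within $2\epsilon$ of $I$.
\end{proof}

\section{Proof of the averaging estimates}\label{app:averaging}

Throughout this appendix Assumption \ref{a:gauss} holds, and we are in regime (E) or (L). In both regimes $d\log d=o(\Gamma)$. Write
\[
T_n:=\trace R_n,\quad V_n:=\|X_n\|^2/2,\quad r_n:=\|W_n\|,\quad y_n:=X_{n-1}^TW_n/r_n.
\]
Then $\alpha_n=\phi(y_n,\rho_nr_n)=\min\{1,e^{\ell_n}\}$, where $\ell_n:=-\rho_nr_ny_n-\rho_n^2r_n^2/2$.

We begin with the chain on a single line. Let $a(y,r):=\E\phi(y,\rho r)$ and $\ell:=-\rho ry-\rho^2r^2/2$, and let $P_r$ be the Metropolis kernel on $\R$ with target $N(0,1)$ and increments $\rho r$.

\begin{lemma}\label{lem:line}
The following hold.
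\begin{enumerate}[(i)]
\item The function $a$ is even in $y$ and continuously differentiable on $\R\times(0,\infty)$, and $\partial_ya$ and $r\partial_ra$ are bounded. For Lipschitz $F$, the function $\E F(\phi(y,\rho r))$ is Lipschitz in $(y,\log r)$.
\item For each $\epsilon>0$, we have $r^2a(y,r)\le\epsilon r^2+C_\epsilon(1+\E\ell^+)$.
\item If $|h|\le1$ and $\E h(Y)=0$, then the operator $e^{\gamma h}P_r$ on $L^2(N(0,1))$ has norm at most $1+C\gamma^2$, uniformly in $h$, in $|\gamma|\le1$ and in $r$ in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Evenness follows from the symmetry of $\rho$, differentiability from dominated convergence, and the bounds in $r$ from \eqref{eq:scale}. The variable $s=|\rho|r$ has density at most $\|f\|_\infty/s$. For either sign of $\rho$, there is an $s_0\ge0$ such that $\ell<0$ only for $s>s_0$, and then $\ell\le-(s-s_0)^2/2$. Thus $\E|\partial_y\phi(y,\rho r)|=\E[se^\ell\mathbf 1_{\{\ell<0\}}]\le C$, which gives the bounds in $y$.

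(ii) Choose $\delta>0$ with $\P(|\rho|\le4\delta)\le\epsilon$. If $|y|\le\delta r$, then $a\le\epsilon+e^{-4\delta^2r^2}$. If $|y|>\delta r$, then $\ell\ge\delta^2r^2/4$ whenever $\rho y<0$ and $\delta/2\le|\rho|\le\delta$, so $r^2\le C_\epsilon\E\ell^+$.

(iii) Bounded intervals are small sets for $P_r^2$. For $\mathcal V(y)=e^{y^2/4}$, the ratio $P_r\mathcal V/\mathcal V=\E e^{-|\ell|/2}+1-a$ is bounded and tends to $1/2$ as $|y|\to\infty$. Hence $P_r$ is geometrically ergodic. A reversible geometrically ergodic kernel has norm less than one on the centred $L^2$ functions \cite{rr,rt}. The kernel $P_r$ is a mixture of contractions with increments $\pm s$, so \eqref{eq:scale} makes it norm continuous in $r$, and the gap is uniform on compact sets. If $\psi$ has norm one and centred part $\psi_0$, then, as $h$ is centred,
\[
\|e^{\gamma h}P_r\psi\|^2\le1-c\|\psi_0\|^2+C|\gamma|\,\|\psi_0\|+C\gamma^2\le1+C\gamma^2.\qedhere
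\]
\end{proof}

Next we control the overall scale. Let $\omega_n:=\E_n[\xi_n\,d\,v_n^TR_{n-1}v_n]/T_{n-1}$, so that $|\omega_n|\le1$ and $\E_nT_n=(1+\eta_n\omega_n/d)T_{n-1}$.

\begin{lemma}\label{lem:tight}
The following hold.
\begin{enumerate}[(i)]
\item $\E[V_n+T_n]\le Cd^{M+1}$ for all $n\le N$.
\item The variables $\log T_{\nu-1}$ and $\log r_\nu$ are tight as $d\to\infty$.
\item $\E[\zeta(T_{\nu-1})\omega_\nu]\to0$ for smooth $\zeta$ with compact support in $(0,\infty)$.
\item $\limsup\E\xi_\nu\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An accepted move changes $V$ by $-\ell_n$, and so
\begin{equation}\label{eq:energy}
\E_n[V_n-V_{n-1}]\le1-\E_n\ell_n^+,\qquad\E_n\big[((V_n-V_{n-1})^+)^2\big]\le1.
\end{equation}
The step sizes are non-increasing and $V\ge0$, so $\sum\eta_n(V_n-V_{n-1})\ge-V_1$. Hence $\E\ell_\nu^+\le1+V_1/\Gamma\le C$.

We have $d\,v_n^TR_{n-1}v_n\le2r_n^2$ unless $\|Z_n\|^2<d/2$. The latter event is independent of $v_n$ and has vanishing probability. Lemma \ref{lem:line}(ii) therefore gives
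\begin{equation}\label{eq:large}
T_{n-1}\omega_n\le-\alpha_*T_{n-1}/2+C(1+\E_n\ell_n^+).
\end{equation}
Thus $\E T_n\le T_1+C\Gamma/d$, which together with \eqref{eq:energy} proves (i).

The variable $d\,v_n^TR_{n-1}v_n/T_{n-1}$ has conditional mean one and second moment at most three. Since $a(y,r)\ge\frac12\E e^{-\rho^2r^2/2}$ and $\alpha_*<1/2$, it follows that $\omega_n\ge c$ whenever $T_{n-1}$ is below a small constant. It also follows that, for $\chi\ge0$ with bounded first and second derivatives,
\[
\E_n\chi(\log T_n)=\chi(\log T_{n-1})+\frac{\eta_n}d\chi'(\log T_{n-1})\,\omega_n+O(\eta_n^2/d^2).
\]
Summing over $n$ and using $|\log T_1|\le C\log d$, we get
\[
\liminf\E[\chi'(\log T_{\nu-1})\,\omega_\nu]\ge0.
\]
The choices $\chi'(\log T)=\pm\zeta(T)$ give (iii). Now take $\chi(\log T)=\log(1+T/K)$ and use \eqref{eq:large}, and then take $\chi(\log T)=\log(1+1/(KT))$ and use the lower bound on $\omega_n$. This gives
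\[
\limsup\E\frac{T_{\nu-1}}{K+T_{\nu-1}}\le\frac CK,\qquad\limsup\E\frac1{1+KT_{\nu-1}}\le\frac CK
\]
for all $K\ge1$, so $\log T_{\nu-1}$ is tight. So is $\log r_\nu$, because $\E_nr_n^2=T_{n-1}$ and $\E_ne^{-sr_n^2}\le(1+2sT_{n-1})^{-1/2}$.

For (iv), take $j=\lceil\sqrt d\rceil$ in Proposition \ref{prop:expansion}. By $L_j\le jL_1$ and (i), we have $\E L_j(R_N)-L_j(R_1)\le Cj\log d$. Use $\log(1+s)\ge s-s^2$ and divide by $\Gamma j/d$ to get
\[
\E\xi_\nu\le C\big(d\log d/\Gamma+j/d+j^{-1/2}\big)\to0.\qedhere
\]
\end{proof}

We now divide time into consecutive blocks of length $m$, where
\[
(m,k):=\begin{cases}(\lceil d^{2/3}\rceil,\lceil d^{3/5}\rceil)&\text{in regime (E)},\\(\lceil d^{4/3}\rceil,d)&\text{in regime (L)}.\end{cases}
\]
Within a block we shall follow $k$ directions. An incomplete last block is discarded. Let $\eta_{\mathcal B}$ be the first step size of a block $\mathcal B$. Call a uniformly bounded sequence $(F_n)$ \emph{negligible} if
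\[
\sum_{\mathcal B}\eta_{\mathcal B}\,\E\Big|\sum_{n\in\mathcal B}F_n\Big|=o(\Gamma).
\]
The step sizes are monotone and $m=o(\Gamma)$, so this implies $\E\max_{n\le N}|\sum_{i\le n}\eta_iF_i|=o(\Gamma)$, and in particular $\E F_\nu\to0$. Bounded martingale differences are negligible. A bounded sequence is also negligible if for each $\epsilon>0$ there is a negligible $(F'_n)$ with $\limsup\E|F_\nu-F'_\nu|\le\epsilon$.

On each block, let $A$ be a symmetric matrix with $\|A\|\le1$ which is determined before the first step of the block. In regime (E), take $A=0$. For vectors $x$ and $w\ne0$, put
\[
r=\|w\|,\quad\hat w=w/r,\quad y=x^T\hat w,\quad b_1=(x-y\hat w)^TA\hat w,\quad b_2=\hat w^TA\hat w.
\]
Only $y$ changes when $x$ moves in the direction $w$. Call a function $h(y,r,b_1,b_2)$ \emph{admissible} if it is bounded and Lipschitz, vanishes for $r$ outside a compact subset of $(0,\infty)$, and satisfies $\E h(Y,r,b_1,b_2)=0$ for all $(r,b_1,b_2)$. Let $h_n$ be its value at $(x,w)=(X_{n-1},W_n)$.

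\begin{lemma}\label{lem:block}
If $h$ is admissible, then $(h_n)$ is negligible. Moreover, let $R_0$ denote the matrix at the start of the block containing $\nu$. Then $T_{\nu-1}/\trace R_0\to1$ in probability, and in regime {\upshape(L)} also $\|R_0^{-1/2}R_{\nu-1}R_0^{-1/2}-I\|\to0$ in probability.
\end{lemma}

\begin{proof}
Call a block \emph{good} if $V+T\le d^{M+2}$ at its start and, in addition, $\lambda_{k+1}\le\exp(-d^{1/20})$ at its start in regime (E), or $\eta_{\mathcal B}\le1/d$ in regime (L). By Lemma \ref{lem:tight}(i), Theorem \ref{th:collapse} with $\delta$ arbitrarily small, and the definition of (L),
\begin{equation}\label{eq:bad}
\sum_{\mathcal B}m\eta_{\mathcal B}\,\P(\mathcal B\text{ is not good})=o(\Gamma).
\end{equation}
Consider a good block, condition on the process up to its start, and number its times $0,1,\dots,m$. Write $\eta=\eta_{\mathcal B}$. We have $k\le m$, and the quantities
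\begin{equation}\label{eq:small}
m\eta/d,\qquad km^2\eta^2/d^2,\qquad(k\log d)/m
\end{equation}
tend to zero uniformly. Since $\E_i|\log(T_i/T_{i-1})|\le2\eta/d$, the claim about the trace follows.

\emph{Step 1: freezing the proposal.} Let $\Pi$ project onto the top $k$ eigenvectors of $R_0$, and regard $\tilde R_i:=\Pi R_i\Pi$ as a $k\times k$ matrix. Put
\[
M_i:=\tilde R_i^{1/2}\tilde R_0^{-1}\tilde R_i^{1/2},\qquad K_i:=\trace M_i-\log\det M_i-k.
\]
Then $K_i/2$ is the relative entropy of $N(0,\tilde R_i)$ with respect to $N(0,\tilde R_0)$. The matrices $\tilde R_i$ obey \eqref{eq:update} with $v_i$ replaced by $\tilde v_i:=\tilde R_{i-1}^{-1/2}\Pi R_{i-1}^{1/2}v_i$, which is distributed as $k$ coordinates of $v_i$. Therefore
\begin{align*}
\E_i[K_i-K_{i-1}]&\le\eta\,\E_i|\tilde v_i^T(M_{i-1}-I)\tilde v_i|+\eta^2\E_i\|\tilde v_i\|^4\\
&\le\frac\eta d\|M_{i-1}-I\|_1+\frac{3\eta^2k^2}{d^2}.
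\end{align*}
For $\delta\in(0,1]$ and $\lambda>0$ we have $|\lambda-1|\le\delta+C\delta^{-1}(\lambda-1-\log\lambda)$. With $\delta=m\eta/d$, the right side above is thus at most $CK_{i-1}/m+Ckm\eta^2/d^2$. It follows that
\begin{equation}\label{eq:kl}
\max_{i\le m}\E K_i\le Ckm^2\eta^2/d^2=o(1).
\end{equation}
In regime (L) we have $\Pi=I$, and this proves the last claim of the lemma.

\emph{Step 2: an auxiliary chain.} Let $B$ be a large power of $d$, and let $\epsilon$ be a negative power of $d$, both chosen below. Let $\tilde X_0$ be independent and uniform on the $k$-dimensional ball of radius $\epsilon$ around $\Pi X_0$. Let $(\tilde X_i)$ follow the Metropolis rule for the $k$-dimensional standard Gaussian target, with the increments $\rho_i\Pi W_i$ and the same uniform acceptance variables as $(X_i)$. Define $\tilde h_i$ and $\tilde V_i$ from $\tilde X$ and $\Pi W$.

Since $\E R_i\le(1+\eta/d)^mR_0\le2R_0$, we have $\E\|W_i\|^2\le2d^{M+2}$, and $\E\|W_i-\Pi W_i\|^2$ is smaller than every power of $d$. Using also \eqref{eq:energy} and the moment of $\rho$, we can choose $B$ so that, for any choice of the power $\epsilon$, the bounds
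\[
|\rho_i|,\ \|W_i\|,\ \|X_i\|\le B,\qquad\|W_i-\Pi W_i\|\le\epsilon\qquad(i\le m)
\]
fail with probability $o(d^{-M-2})$. While these bounds hold and the two chains have made the same decisions, their acceptance probabilities differ by at most $3B^2\epsilon$, and $|h_i-\tilde h_i|\le CB\epsilon$. Choose $\epsilon$ with $mB^2\epsilon=o(d^{-M-2})$. Outside an event of probability at most $d^{-M-2}$, all decisions then agree, and
\begin{equation}\label{eq:shadow}
\|\tilde X_m\|\le2B,\qquad\sum_{i=1}^m|h_i-\tilde h_i|+\big|(V_m-V_0)-(\tilde V_m-\tilde V_0)\big|\le1.
\end{equation}

\emph{Step 3: the entropy inequality.} Let $\P^0$ be the law under which the auxiliary chain is driven by independent $N(0,\tilde R_0)$ vectors in place of $\Pi W_i$. By the chain rule, convexity and \eqref{eq:kl}, the true law of the driving variables has relative entropy $o(m)$ with respect to $\P^0$.

Fix $\gamma\in(0,1]$, and let $P_w$ be the $k$-dimensional Metropolis kernel with increments $\rho w$. Apply Lemma \ref{lem:line}(iii) on each line parallel to $w$, assuming without loss that $|h|\le1$. It shows that $e^{\pm\gamma h(\cdot,w)}P_w$ has norm at most $1+C\gamma^2$ on $L^2(e^{-\|x\|^2/2}\ud x)$. The same holds for its average $\mathcal K_\pm$ over $w\sim N(0,\tilde R_0)$. Let $\psi(x):=e^{\|x\|^2/4}\mathbf 1_{\{\|x\|\le2B\}}$, whose squared norm is the volume of the ball of radius $2B$. Then
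\begin{multline*}
\E^0\Big[\exp\Big(\pm\gamma\sum_{i=1}^m\tilde h_i+\frac{\tilde V_m-\tilde V_0}2\Big)\mathbf 1_{\{\|\tilde X_m\|\le2B\}}\Big]\\
\le\frac{\langle\psi,\mathcal K_\pm^m\psi\rangle}{\mathrm{vol}\{\|x\|\le\epsilon\}}\le e^{C\gamma^2m}\Big(\frac{2B}\epsilon\Big)^k.
\end{multline*}
Let $\Xi:=\gamma|\sum\tilde h_i|+(\tilde V_m-\tilde V_0)/2$ if $\|\tilde X_m\|\le2B$, and $\Xi:=0$ otherwise. The entropy inequality bounds $\E\Xi$ by the relative entropy plus $\log\E^0e^\Xi$. By \eqref{eq:small}, this gives $\E\Xi\le C\gamma^2m+o(m)$.

We return to the original chain by \eqref{eq:shadow}. On the exceptional event we use $\Xi\ge-Cd^{M+2}$, the boundedness of $h$, and the second bound in \eqref{eq:energy} with the Cauchy--Schwarz inequality. The result is
\[
\E\Big[\gamma\Big|\sum_{i=1}^mh_i\Big|+\frac{V_m-V_0}2\Big]\le C\gamma^2m+o(m).
\]
On a block which is not good, the left side is at most $Cm$ by \eqref{eq:energy}. Multiply by $\eta_{\mathcal B}$ and sum over the blocks. By summation by parts, the terms involving $V$ add up to at least $-\|x_1\|^2/4=-o(\Gamma)$. In view of \eqref{eq:bad},
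\[
\limsup\frac1\Gamma\sum_{\mathcal B}\eta_{\mathcal B}\,\E\Big|\sum_{n\in\mathcal B}h_n\Big|\le C\gamma,
\]
and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:averaging}]
We write $X,R,T$ for the variables at time $\nu-1$, and $W,r,y,\alpha$ for those at time $\nu$. The symbol $\E_\nu$ conditions on $\nu$ and on the process up to time $\nu-1$.

For Lipschitz $F$, let $g_F(r):=\E F(\phi(Y,\rho r))$. The conditional mean of $F(\alpha_n)$ given $W_n$ and the past is the function in Lemma \ref{lem:line}(i), evaluated at $(y_n,r_n)$. So for Lipschitz $\chi$ with compact support in $(0,\infty)$, the sequence
\begin{equation}\label{eq:neg}
\chi(r_n)\big(F(\alpha_n)-g_F(r_n)\big)
\end{equation}
is the sum of a bounded martingale difference and an admissible $h_n$, and is negligible. By tightness, this holds for $\chi\equiv1$ as well.

\emph{Step 1: the length of the increments.} By \eqref{eq:neg} and Lemma \ref{lem:tight}(iv),
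\begin{equation}\label{eq:one}
\limsup\E[g(r)-\alpha_*]\le0.
\end{equation}
Let $\zeta$ be as in Lemma \ref{lem:tight}(iii). The factor $\zeta(T)/T$ may be frozen at the start of the block by Lemma \ref{lem:block}, and $r^2$ has bounded moments when $T$ is bounded. Taking $\chi$ in \eqref{eq:neg} to be a truncation of $r^2$, we get $\E[\zeta(T)(\alpha-g(r))r^2/T]\to0$. Also, $\omega_\nu=\E_\nu[(\alpha-\alpha_*)r^2/T]+O(d^{-1/2})$. Hence
\begin{equation}\label{eq:two}
\E\big[\zeta(T)(g(r)-\alpha_*)r^2/T\big]\to0,
\end{equation}
and by tightness this extends to all bounded continuous $\zeta$.

Subtract \eqref{eq:two} with $\zeta\equiv1$ from \eqref{eq:one}. If $r'$ is a conditionally independent copy of $r$, the result reads
\[
\limsup\E\frac{(g(r')-g(r))(r^2-r'^2)}{2T}\le0.
\]
Since $g$ is strictly decreasing, tightness forces $r^2-r'^2\to0$ in probability. As $\E_\nu r^8\le CT^4$, the conditional variance of $r^2$, which is $2\trace R^2$, tends to zero in probability. So $r^2-T\to0$, and \eqref{eq:two} with $\zeta(T)=g(\sqrt T)-\alpha_*$ gives $\E(g(\sqrt T)-\alpha_*)^2\to0$. We have shown that, in probability,
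\begin{equation}\label{eq:conc}
T\to r_*^2,\qquad r\to r_*,\qquad\lambda_1(R)\to0.
\end{equation}
Part (i) now follows from \eqref{eq:neg} with $\chi\equiv1$ and $F(\alpha)=(\alpha-\alpha_*)^l$.

\emph{Step 2: moment bounds.} From now on we are in regime (L). On each block take $A:=A_j(R_0)-uI$, where $u=j/d$ and $R_0$ is the matrix at the start of the block. With $S=R^{1/2}$, Lemmas \ref{lem:cont} and \ref{lem:block} give
\begin{equation}\label{eq:freeze}
\|S^{-1}AS-(A_j(R)-uI)\|\to0\qquad\text{in probability.}
\end{equation}
Lemma \ref{lem:block} with $h=\chi(r)(\cos(sy)-e^{-s^2/2})$ shows that $y$ converges in law to $N(0,1)$. Thus $X^TW=ry$ converges in law to $N(0,r_*^2)$. Its conditional law is $N(0,\|SX\|^2)$, so the Laplace transforms show that $\|SX\|^2\to r_*^2$ in probability.

Consequently, the event $\Omega$ on which
\[
r_*^2/2\le T\le2r_*^2,\qquad\lambda_1(R)\le T/10,\qquad\|SX\|\le2r_*,\qquad\|S^{-1}AS\|\le2
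\]
has probability tending to one. On $\Omega$,
\[
\E_\nu e^{-sr^2}=\prod_i(1+2s\lambda_i)^{-1/2}\le(1+sT/5)^{-5},
\]
whence $\E_\nu r^{-4}\le C$. The conditionally Gaussian variables $X^TW$ and $X^TAW$ have bounded variances on $\Omega$. Therefore $\E_\nu[y^2+b_1^2]\le C$ on $\Omega$.

\emph{Step 3: the drift.} The derivative of $(y,r)$ with respect to $w$ in the direction $Aw$ is $(b_1,rb_2)$. Gaussian integration by parts, applied to $a(y,r)$ as a function of $Z$ with the vector field $Z\mapsto S^{-1}ASZ$, gives
\[
\trace(H_\nu S^{-1}AS)=\E_\nu[b_1\partial_ya+b_2r\partial_ra]=\E_\nu[b_2rg'(r)]+\E_\nu h^*,
\]
where $h^*:=b_1\partial_ya+b_2r(\partial_ra-g'(r))$. This is justified because the function is bounded and its gradient is $O(1/\|Z\|)$ for a fixed state.

By $\|H_\nu\|_1\le C$ and \eqref{eq:freeze}, the left side equals $\Delta_{j,\nu}+o_P(1)$. By \eqref{eq:conc} and \eqref{eq:freeze},
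\[
\E_\nu[b_2rg'(r)]=-\beta\trace(RA)/T+o_P(1)=-\beta(\mu_j(R)-u)+o_P(1).
\]
The bounded sequence $F_n:=\Delta_{j,n}+\beta(\mu_j(R_{n-1})-u)$ thus satisfies $F_\nu=\E_\nu h^*+o_P(1)$.

By Lemma \ref{lem:line}(i), the functions $\partial_ya$ and $r(\partial_ra-g'(r))$ are bounded and continuous. Both have mean zero at $y=Y$, the first because it is odd. Truncate $b_1$ and $b_2$, cut off $r$ away from $r_*$, and approximate these two functions at $r=r_*$ locally uniformly by uniformly bounded, centred Lipschitz functions of $y$. By \eqref{eq:conc} and Step 2, this produces for each $\epsilon>0$ an admissible $h$ with $\limsup\E[|h_\nu-h^*|\mathbf 1_\Omega]\le\epsilon$. As $F_n$ and $h$ are bounded,
\[
\limsup\E|F_\nu-\E_\nu h_\nu|\le\epsilon.
\]
The sequence $(\E_nh_n)$ is negligible by Lemma \ref{lem:block}. Hence $(F_n)$ is negligible, which together with \eqref{eq:conc} proves (ii).
\end{proof}

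\end{document}
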